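\documentclass[10pt,onecolumn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\sf KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bla}{\boldsymbol{\lambda}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\alt}{{\sf alt}}

\title{\bf\Large The Price of Point Estimates in Best Arm Identification:\\ Beyond Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper determines the sample complexity of fixed-confidence best arm identification (BAI) when decisions are formed from point estimates of the arm means. In exponential families, this restriction costs nothing. Mukherjee and Tajer proposed an estimate-based algorithm for general mean-parameterized families and stated that it is $\delta$-PAC and within a factor $1+\alpha$ of optimal for any $\alpha>0$. We show that such a guarantee is unattainable. Suppose that after every pull the learner sees finitely many M-estimates, such as the maximum likelihood estimate (MLE) and the sample mean, with a numerical error $\eta_n$ after $n$ samples. Whenever $1/n\ll\eta_n\ll1/\sqrt n$, the optimal asymptotic sample complexity over all algorithms is the usual max-min expression with the Kullback-Leibler divergence replaced by a Cram\'er transform. The scale $1/n$ is sharp, and the same lower bound holds for plug-in stopping rules with exact estimates. The MLE is lossless only in exponential families. Furthermore, for every $m$ there are strongly log-concave families, arbitrarily close to Gaussian, in which every choice of $m$ estimators loses an arbitrarily large factor. In these families, the stopping rule of Mukherjee and Tajer errs with probability at least $\delta^\gamma$, where $\gamma>0$ is arbitrarily small. A corrected rule that attains the new lower bound is provided.
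\end{abstract}

\section{Introduction}

We study best arm identification (BAI) with fixed confidence. A learner samples $K$ arms sequentially and must name the one with the largest mean, with error probability at most $\delta$. Efficient algorithms for parametric BAI share a common design: the rewards of each arm are reduced to an estimate of its mean, and all decisions are computed from these estimates and the pull counts. This paper asks what that design costs outside exponential families. We first review the relevant literature and then state our contributions.

\paragraph{Exponential versus General Families.} On an instance $\bmu$, any $\delta$-PAC algorithm needs at least $(1-o(1))\log(1/\delta)/\Gamma(\bmu)$ samples on average, where $\Gamma(\bmu)$ is a max-min combination of Kullback-Leibler (KL) divergences~\cite{KCG,GK}. Track-and-stop attains this bound in one-parameter exponential families using only sample means and counts~\cite{GK}. For a learner with access to the rewards themselves, optimal rates are known far more generally, including for moment-constrained classes~\cite{AJG} and, recently, all dominated models~\cite{DS}. Mukherjee and Tajer~\cite{MT} sought to retain the simple design for families whose log-likelihood is strongly concave in the mean. Their algorithm sees each arm through its maximum likelihood estimate (MLE) and its sample mean, and it stops when a KL statistic evaluated at the MLEs crosses a threshold. Their Theorem~1 states that this stopping rule is $\delta$-PAC under every sampling rule. Their Theorem~4 bounds the sample complexity asymptotically by $(1+\alpha)\log(1/\delta)/\Gamma(\bmu)$.

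\paragraph{Sampling versus Stopping.} Related work has concentrated on the sampling rule. Asymptotically optimal top-two rules are now available for Gaussian arms~\cite{YQWY} and for exponential families~\cite{BJA}, and~\cite{BJA} observes that the allocation of~\cite{MT} can be sub-optimal. The limitation studied here is of a different kind, and no sampling rule removes it. The closest negative result that we know is in~\cite{JDK}. For Gaussian arms with unknown variances, it shows that one specific statistic, obtained by inserting empirical variances into the known-variance formula, cannot be used with asymptotically tight thresholds.

\paragraph{Likelihoods versus Point Estimates.} It is classical that an estimator can have a large deviation rate below the KL divergence. Fu~\cite{Fu} relates the deficit of the MLE to Efron's statistical curvature~\cite{Efron}. Kester and Kallenberg~\cite{KK} compute the rates of M-estimators of location and show that curved families generally admit no optimal estimator. The rate function that we use comes from this literature, and Theorem~\ref{th:rigid} below is a bandit counterpart of its findings. Cram\'er transforms of sample means also govern static fixed-budget allocations~\cite{GJ}. These results concern an estimate at a single sample size. They do not limit a sequential learner, which watches the entire trajectory of the estimates and may extract information from its fluctuations.

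\paragraph{Contributions.} We introduce a problem complexity $\Gamma_I(\bmu)\le\Gamma(\bmu)$ that depends on the estimators, and we establish the following.
\begin{enumerate}
\item \emph{Exact sample complexity.} If the estimates from $n$ samples are reported with a numerical error $\eta_n$, where $1/n\ll\eta_n\ll1/\sqrt n$, then the best constant in front of $\log(1/\delta)$ is $1/\Gamma_I(\bmu)$ (Theorems~\ref{th:lower} and~\ref{th:upper}). The lower bound places no restriction on memory, computation, sampling, or stopping. If $\eta_n\ll 1/n$ and the sample mean is reported, the constant drops to $1/\Gamma(\bmu)$ (Theorem~\ref{th:sharp}).
\item \emph{Exact estimates.} The bound $1/\Gamma_I(\bmu)$ also holds without numerical errors for plug-in stopping rules that are valid under every sampling rule (Theorem~\ref{th:exact}).
\item \emph{Size of the loss.} A single estimator gives $\Gamma_I=\Gamma$ only in exponential families (Theorem~\ref{th:rigid}). Under the assumptions of~\cite{MT}, no fixed number of estimators keeps $\Gamma/\Gamma_I$ bounded, even if they are tailored to the family (Theorem~\ref{th:gap}). The same construction disproves~\cite[Theorem 1]{MT}.
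\end{enumerate}
Hence, for valid estimate-based algorithms, the factor $1+\alpha$ in~\cite{MT} must be replaced by $\Gamma/\Gamma_I$, which no universal constant bounds.

\paragraph{Methodology: Trajectory Imitation.} The standard lower bound makes the \emph{rewards} of an arm with mean $x$ look like those of an arm with mean $\theta$. We only need its \emph{estimates} to do so, which can be much cheaper. To this end, we couple the true rewards with a second sequence, drawn from a different distribution, whose law is steered by a small feedback control. The two sequences of estimates fluctuate on the scale $1/\sqrt n$, and yet they stay within $O(1/n)$ of each other in mean square. The control has an arbitrarily small KL cost per sample.

\section{Estimate-based BAI Model and Assumptions}

\paragraph{Stochastic Model.} Let $\Theta=[\theta_-,\theta_+]$ be a known interval with interior $\Theta^\circ\ne\emptyset$. For $\theta\in\Theta$, the law $\P_\theta$ on $\Omega\subseteq\R$ has mean $\theta$ and a positive density $\pi(\cdot\mid\theta)$ with respect to a common measure. We write $d(\theta,x)\triangleq\KL(\P_\theta\|\P_x)$. A \emph{list of $m$ estimators} is specified by measurable functions $\psi_1,\dots,\psi_m:\Omega\times\Theta\to\R$. Given samples $X_1,\dots,X_n$, define
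\begin{align}\label{eq:est}
F_{n,k}(u)\triangleq\frac1n\sum_{s=1}^n\psi_k(X_s,u)\ ,\qquad
\hat\theta_{n,k}\triangleq\sup\{u\in\Theta:F_{n,k}(u)\ge0\}\ ,
\end{align}
with $\sup\emptyset=\theta_-$, and let $\hat\theta_n\triangleq(\hat\theta_{n,k})_{k\in[m]}$. The choice $\psi(z,u)=\partial_u\log\pi(z\mid u)$ gives the MLE on $\Theta$, and $\psi(z,u)=z-u$ gives the sample mean projected on $\Theta$. Primes denote derivatives in $u$, and $\phi_\theta(z)\triangleq(\psi_k(z,\theta))_{k\in[m]}$. The following are assumed throughout.
\begin{enumerate}
\item $\log\pi(z\mid\cdot)$ is concave and continuously differentiable.
\item Each $\psi_k(z,\cdot)$ is non-increasing and twice continuously differentiable. For all $\theta\in\Theta$, we have $\E_\theta[\psi_k(X,\theta)]=0$ and $\E_\theta[\psi'_k(X,\theta)]<0$.
\item For $\theta\in\Theta^\circ$, the coordinates of $\phi_\theta$ are linearly independent in $L^2(\P_\theta)$.
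\item A function $H(z)$ bounds $|\partial_u\log\pi(z\mid u)|$, $|\psi_k(z,u)|$, $|\psi_k'(z,u)|$, and $|\psi_k''(z,u)|$ for all $u$ and $k$. For each $\theta\in\Theta$, we have $\E_\theta[e^{cH(X)}]<\infty$ for some $c>0$.
\end{enumerate}
Assumption 2 makes the estimators consistent, and Assumption 3 excludes redundant ones. Assumption 4 is stronger than the moment conditions of~\cite{MT}. The examples in Section~\ref{sec:ex} satisfy both our assumptions and theirs.

\paragraph{Bandit Model.} An \emph{instance} is a vector $\bmu\in(\Theta^\circ)^K$, $K\ge2$, with a unique largest coordinate $a^\star$. The successive rewards of arm $i$ are i.i.d.\ with law $\P_{\mu_i}$, independently across arms.

\paragraph{Sequential Decisions.} In each round $t$, the learner pulls an arm $A_t$. We denote the number of pulls of arm $i$ up to round $t$ by $T_t(i)$, and set $\bT_t\triangleq(T_t(i))_{i\in[K]}$. On the $n$-th pull of arm $i$, the learner observes the \emph{report}
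\begin{align}\label{eq:report}
R_{i,n}\triangleq\hat\theta_n(\text{first $n$ rewards of arm $i$})+\eta_nZ_{i,n}\ ,
\end{align}
where $(\eta_n)$ is a known sequence, and the $Z_{i,n}$ are standard Gaussian vectors in $\R^m$, independent of each other and of the rewards. The perturbation models numerical error. Some such device is needed to say that an arbitrary algorithm ``uses only the estimates,'' since two consecutive exact sample means reveal a reward. We will see that it can be far smaller than the statistical error.

\begin{definition}[Estimate-based $\delta$-PAC algorithm]
An estimate-based algorithm chooses its actions, its stopping time $\tau$, and its decision $\hat A_\tau$ from $\delta$, all past actions and reports, and internal randomness. It is $\delta$-PAC if $\P_{\bmu}(\tau<\infty,\ \hat A_\tau=a^\star)\ge1-\delta$ for every instance $\bmu$ and $\delta\in(0,1)$.
\end{definition}

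\section{Evidence Tracking Algorithm}\label{sec:alg}

In this section, we define the problem complexity associated with a list of estimators. We then specify the stopping and arm selection rules that attain it.

\paragraph{Problem Complexity.} For $\theta\in\Theta^\circ$ and $x\in\Theta$, define the Cram\'er transform
\begin{align}\label{eq:I}
I(\theta,x)\triangleq\sup_{v\in\R^m}\ -\log\E_x\big[e^{v\cdot\phi_\theta(X)}\big]\ .
\end{align}
This is the cost per sample of making all the estimates of an arm with mean $x$ point to $\theta$. Let $\alt(a^\star)\triangleq\{\bla\in\Theta^K:\lambda_{a^\star}\le\max_{i\ne a^\star}\lambda_i\}$, and let $\Delta^K$ be the probability simplex. For $D\in\{I,d\}$, define
\begin{align}\label{eq:Gamma}
\Gamma_D(\bmu,\bw)\triangleq\min_{\bla\in\alt(a^\star)}\sum_{i\in[K]}w_iD(\mu_i,\lambda_i)\ ,\qquad
\Gamma_D(\bmu)\triangleq\max_{\bw\in\Delta^K}\Gamma_D(\bmu,\bw)\ .
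\end{align}
The usual problem complexity is $\Gamma\triangleq\Gamma_d$. The next lemma collects properties of $I$ that follow from standard convex duality. It implies that $0<\Gamma_I\le\Gamma$.

\begin{lemma}[Properties of $I$]\label{lem:I}
Let $\theta\in\Theta^\circ$, $x\in\Theta$, and $\epsilon>0$.
\begin{enumerate}
\item $I(\theta,x)\le\KL(\Q\|\P_x)$ for every law $\Q$ with $\E_\Q[\phi_\theta]=0$.
\item There are $M<\infty$ and a law $\Q$ on $\{H\le M\}$ with $\E_\Q[\phi_\theta]=0$ and $\KL(\Q\|\P_x)\le I(\theta,x)+\epsilon$, such that $\log(d\Q/d\P_x)$ is bounded on $\{H\le M\}$, the matrix $\E_\Q[\phi_\theta\phi_\theta^\top]$ is invertible, and $\E_\Q[\psi_k'(X,\theta)]<0$ for all $k$.
\item There is $r>0$ such that $\P_y(\max_k|\hat\theta_{n,k}-\theta|<r)\le e^{-n(I(\theta,x)-\epsilon)}$ for all $n$ and all $y\in\Theta$ with $|y-x|\le r$.
\item $I$ and $d$ are continuous, $0\le I\le d$, and $I(\theta,x)>0$ for $x\ne\theta$. Furthermore, $I(\theta,x)=d(\theta,x)$ if and only if $\log\pi(\cdot\mid\theta)-\log\pi(\cdot\mid x)$ is almost everywhere an affine function of $\phi_\theta$.
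\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:I}.\end{proof}

\paragraph{Evidence-based Stopping Rule.} The stopping rule adds up the evidence that two arms provide against candidate values of their means.

\begin{definition}[Evidence]
An evidence with rate $D$ is a sequence of continuous functions $L_n:\Theta\to\R$, computed from the first $n$ reports of one arm, with two properties:
\begin{enumerate}
\item[(E1)] $\P_x(L_n(x)\ge u)\le e^{-u}$ for all $n$, $x\in\Theta$, and $u\ge0$.
\item[(E2)] For all $\theta\in\Theta^\circ$ and $\epsilon>0$, $\P_\theta\big(\exists x\in\Theta:L_n(x)<n(D(\theta,x)-\epsilon)\big)$ decays exponentially in $n$.
\end{enumerate}
\end{definition}
\noindent Let $L_{i,n}$ be the evidence computed on arm $i$. Once all arms have been pulled, define
\begin{align}\label{eq:stop}
\Lambda_t(i)\triangleq\min_{j\ne i}\ \min_{x,y\in\Theta:\,x\le y}\big\{L_{i,T_t(i)}(x)+L_{j,T_t(j)}(y)\big\}\ ,\qquad
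\tau\triangleq\inf\Big\{t:\max_i\Lambda_t(i)>b_\delta+6\log t\Big\}\ .
\end{align}
Here $b_\delta>0$ solves $(1+b)e^{-b}=\delta/K$, so that $b_\delta\sim\log(1/\delta)$. The decision is a maximizer of $\Lambda_\tau(i)$. For a single exact estimator ($m=1$ and $\eta_n=0$), we will show that one may take
\begin{align}\label{eq:explicit}
L_n(x)=nI(\hat\theta_n,x)-\log2\ ,
\end{align}
with $L_n\equiv-\log2$ if $\hat\theta_n\notin\Theta^\circ$. For the MLE, \eqref{eq:stop} then uses the statistic of~\cite{MT} with $d$ replaced by $I$. Its threshold has neither a term linear in $t$ nor a dependence on the length of $\Theta$.

\paragraph{Arm Selection Rule.} We use a variant of the cumulative tracking rule of~\cite{GK}. Before round $t$, let $\tilde\bmu$ consist of the first coordinates of the arms' latest reports. If $\tilde\bmu$ is defined and is an instance, let $\bw_t$ be a measurably chosen maximizer of $\Gamma_D(\tilde\bmu,\cdot)$. Otherwise, let $\bw_t$ be uniform. Set
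\begin{align}\label{eq:track}
p_t(i)\triangleq(1-t^{-1/2})\,w_t(i)+t^{-1/2}/K\ ,\qquad
A_t\in\arg\max_{i\in[K]}\Big\{\sum_{s\le t}p_s(i)-T_{t-1}(i)\Big\}\ .
\end{align}

\section{Performance Limits and Guarantees}

We begin with the lower bound. Its main ingredient is the following coupling.

\begin{lemma}[Trajectory imitation]\label{lem:imitate}
For $\theta\in\Theta^\circ$, $x\in\Theta$, and $\epsilon>0$, there are a process $(X_n,Y_n)_{n\ge1}$ and a constant $C$ with the following properties. Given the past, $X_n$ and $Y_n$ are independent, $X_n$ has law $\P_\theta$, and $Y_n$ has a law $\Q_n$ with $\KL(\Q_n\|\P_x)\le I(\theta,x)+\epsilon$. Furthermore, for all $n$,
\begin{align}\label{eq:imitate}
\E\big\|\hat\theta_n(X_1,\dots,X_n)-\hat\theta_n(Y_1,\dots,Y_n)\big\|^2\le C/n^2\ .
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{app:imitate}.\end{proof}

\begin{theorem}[Lower bound]\label{th:lower}
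If $\eta_n>0$ and $n\eta_n\to\infty$, then every estimate-based $\delta$-PAC algorithm satisfies, on every instance,
\begin{align}\label{eq:lower}
\liminf_{\delta\to0}\frac{\E_{\bmu}[\tau]}{\log(1/\delta)}\ge\frac1{\Gamma_I(\bmu)}\ .
\end{align}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{theorem}[Achievable sample complexity]\label{th:upper}
If $\sqrt n\,\eta_n\to0$, then there is an evidence with rate $I$ that depends only on $n$ and the latest report. If $m=1$ and $\eta_n=0$, then~\eqref{eq:explicit} is such an evidence. The resulting algorithm~\eqref{eq:stop},~\eqref{eq:track} is $\delta$-PAC and satisfies, on every instance,
\begin{align*}
\limsup_{\delta\to0}\frac{\E_{\bmu}[\tau]}{\log(1/\delta)}\le\frac1{\Gamma_I(\bmu)}\ .
\end{align*}
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\noindent The bounds match throughout the range $1/n\ll\eta_n\ll1/\sqrt n$. For instance, the whole trajectory at precision $n^{-0.99}$ is worth no more than the latest estimates at precision $n^{-0.51}$. The next result shows that the scale $1/n$ in Theorem~\ref{th:lower} cannot be lowered.

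\begin{theorem}[Sharpness of the precision]\label{th:sharp}
If the list contains the projected sample mean and $n\eta_n\to0$, then some estimate-based $\delta$-PAC algorithm satisfies $\limsup_{\delta\to0}\E_{\bmu}[\tau]/\log(1/\delta)\le1/\Gamma(\bmu)$ on every instance.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\noindent The algorithm in Theorem~\ref{th:sharp} reconstructs individual rewards. Stopping rules that insert the estimates into a continuous formula do not, and for them the lower bound holds without any perturbation.

\begin{definition}[Plug-in stopping rule]\label{def:plug}
Let $S_t\in[-\infty,\infty)$ and $a_t\in[K]$ be functions of the first $t$ actions and rewards that do not depend on $\delta$. Let $b(\delta)\to\infty$ as $\delta\to0$. Consider the rule $\tau=\inf\{t:S_t>b(\delta)\}$, $\hat A_\tau=a_\tau$. It is \emph{plug-in at $\bmu$} if there is a continuous $G:\Delta^K\to\R$ with $\max G>0$ such that
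\begin{align*}
S_t/t-G(\bT_t/t)\to0\qquad\text{and}\qquad a_t=a^\star\ \text{for all large $t$}
\end{align*}
along every sequence in which each arm $i$ is pulled infinitely often and its $m$ estimates converge to $\mu_i$.
\end{definition}

\begin{theorem}[Exact estimates]\label{th:exact}
Consider a stopping rule that is plug-in at $\bmu$.
\begin{enumerate}
\item Let $\bw\in\Delta^K$ have positive entries and $G(\bw)>0$. Let $\bla$ be an instance whose best arm is not $a^\star$. Under any deterministic arm sequence with $\bT_t/t\to\bw$,
\begin{align}\label{eq:exponent}
\limsup_{\delta\to0}\frac{-\log\P_{\bla}(\tau<\infty,\ \hat A_\tau=a^\star)}{b(\delta)}\le\frac{\sum_iw_iI(\mu_i,\lambda_i)}{G(\bw)}\ .
\end{align}
\item Suppose that the probability of stopping with a wrong decision is at most $\delta$, for all $\delta$, instances, and deterministic arm sequences. Then~\eqref{eq:lower} holds at $\bmu$ under every sampling rule that does not depend on $\delta$ and almost surely pulls each arm infinitely often. This includes sampling rules that see the rewards.
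\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

\noindent The price of using the estimates is therefore $\Gamma/\Gamma_I$. For one estimator, we can determine when this price is absent.

\begin{theorem}[Lossless estimators]\label{th:rigid}
Let $m=1$. Then $\Gamma_I=\Gamma$ on all two-armed instances if and only if $\{\P_\theta:\theta\in\Theta^\circ\}$ is a one-parameter exponential family and each $\phi_\theta$, $\theta\in\Theta^\circ$, is an affine function of its sufficient statistic. In particular, the MLE is lossless exactly in exponential families.
\end{theorem}
\begin{proof}See Appendix~\ref{app:rigid}.\end{proof}

\section{Examples}\label{sec:ex}

In this section, we evaluate the price in two-armed bandits from location families $\pi(z\mid\theta)\propto e^{-V(z-\theta)}$, where $V$ is even and strongly convex and $\Theta$ is symmetric. Here $d(\theta,x)=d_0(\theta-x)$ for an even, strictly convex $d_0$. If the means differ by $2h$, then
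\begin{align}\label{eq:loc}
\Gamma(\bmu)=\Gamma\big(\bmu,(\tfrac12,\tfrac12)\big)=d_0(h)\ .
\end{align}
Indeed, moving both means to their midpoint costs $d_0(h)$ under any weights, and by Jensen's inequality no alternative costs less under equal weights.

\paragraph{The stopping rule of~\cite{MT}.} Let $i$ be the arm with the larger projected sample mean, let $j$ be the other arm, and let $\hat\mu_i,\hat\mu_j$ be their MLEs. In a location family, the rule of~\cite[Theorem 1]{MT} with parameter $\varepsilon>0$ stops and selects $i$ when
\begin{align}\label{eq:MT}
\min_{x\le y}\big\{T_t(i)\,d(\hat\mu_i,x)+T_t(j)\,d(\hat\mu_j,y)\big\}>W_t(\varepsilon)+t\,d_0(\varepsilon)+2\log\frac{|\Theta|}{\sqrt{2\pi}}+\log\frac t{2\delta}\ .
\end{align}
The term $W_t(\varepsilon)$ is the logarithm of the Fisher information, minus twice an average of quantities $\log\P(|Z|\le\varepsilon\sqrt v)$. Here $Z$ is standard Gaussian and $v\ge(\inf V'')\min_kT_t(k)$. Thus, $W_t(\varepsilon)$ is infinite until both arms have been pulled, and it is bounded afterwards.

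Consider the list formed by the MLE and the sample mean. By symmetry, $I(\theta,x)=I_0(|\theta-x|)$ for some function $I_0$. The minimum in~\eqref{eq:MT} is attained between the two MLEs, and $d$ is uniformly continuous on $\Theta^2$. Hence, \eqref{eq:MT} is plug-in at $\bmu=(h,-h)$ for $\varepsilon<h<\theta_+$, with $b(\delta)=\log(1/\delta)$ and $G(\bw)=\Gamma(\bmu,\bw)-d_0(\varepsilon)$. If the arms are pulled alternately, Theorem~\ref{th:exact} and~\eqref{eq:loc} give, for $0<s<\theta_+$,
\begin{align}\label{eq:MTexp}
\limsup_{\delta\to0}\frac{-\log\P_{(-s,s)}(\tau<\infty,\ \hat A_\tau=1)}{\log(1/\delta)}\le\frac{I_0(h+s)}{d_0(h)-d_0(\varepsilon)}\ .
\end{align}
For a $\delta$-PAC rule, the left-hand side would be at least $1$.

\paragraph{Hyperbolic rewards.} Let $V(z)=c\cosh z$ and $\Theta=[-4,4]$. The score is $c\sinh(z-\theta)$. The identity $\cosh(y+h)-\sinh h\sinh y=\cosh h\cosh y$ shows that tilting $\P_{\theta-h}$ by $\sinh h$ times the score gives a law that is symmetric about $\theta$. By~\eqref{eq:I} and Lemma~\ref{lem:I}(1), this tilt is optimal, with or without the sample mean in the list. In terms of the modified Bessel functions ${\sf K}_0$ and ${\sf K}_1$,
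\begin{align*}
I_0(h)=\log\frac{{\sf K}_0(c)}{{\sf K}_0(c\cosh h)}\ ,\qquad d_0(h)=c\,(\cosh h-1)\,\frac{{\sf K}_1(c)}{{\sf K}_0(c)}\ .
\end{align*}
For $c=0.1$ and $\cosh h=10$, these are about $1.75$ and $3.65$. Since $\Gamma_I((h,-h))\le I_0(h)$, using the estimates more than doubles the sample complexity. By~\eqref{eq:MTexp}, for small $s$ and $\varepsilon$, the rule~\eqref{eq:MT} errs with probability at least $\sqrt\delta$ for all small $\delta$.

\paragraph{Nearly Gaussian rewards.} One may hope to keep the price bounded by adding a few well-chosen estimators. The next result rules this out. Let $\Theta=[-3,3]$ and
\begin{align}\label{eq:wall}
V(z)=z^2/2+\kappa\,U(z)\ ,\qquad U(z)\triangleq\max\{|z|-a,0\}^4\ ,\qquad a\ge3\ ,\quad\kappa>0\ .
\end{align}

\begin{theorem}[Unbounded price]\label{th:gap}
For every $m\ge1$ and $C>1$, there are $a$ and $\kappa$ for which the family~\eqref{eq:wall} satisfies Assumptions 1--8 of~\cite{MT}, each $\P_\theta$ is within total variation distance $1/C$ of $\mathcal N(\theta,1)$, and the following hold.
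\begin{enumerate}
\item For every list of at most $m$ estimators, some two-armed instance has $\Gamma(\bmu)\ge C\,\Gamma_I(\bmu)$.
\item For every $\varepsilon\in(0,1/2]$, the rule~\eqref{eq:MT} with alternating pulls selects the wrong arm of the instance $(-1,1)$ with probability at least $\delta^{1/C}$, for all sufficiently small $\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:gap}.\end{proof}

\noindent In this family, most of the KL divergence comes from rare rewards that are nearly impossible under the alternative. The statistic~\eqref{eq:MT} counts that evidence whether or not such rewards were observed. An estimator can certify that some of them were, but different gaps rely on different rare rewards, and $m$ estimators cannot certify all of them.

\section{Conclusions}
We have characterized the asymptotic sample complexity of BAI from smooth M-estimates. It is obtained from the classical expression by replacing the KL divergence with the Cram\'er transform of the estimating functions. The resulting loss vanishes for the MLE only in exponential families, and it is unbounded over strongly log-concave families for any fixed number of estimators. The lower bounds do not apply to stopping rules that evaluate the full likelihood. The critical precision $\eta_n\asymp1/n$ and non-smooth estimators, such as the median, remain open.

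\appendix

\section{Proof of Lemma~\ref{lem:I}}\label{app:I}

We first record some facts that are used in all the appendices. By Assumption 4,
\begin{align}\label{eq:LR}
|\log\pi(z\mid y)-\log\pi(z\mid x)|\le|y-x|\,H(z)\ ,
\end{align}
so $d$ is finite and continuous by dominated convergence. By~\eqref{eq:est} and monotonicity, for $u\in\Theta$,
\begin{align}\label{eq:sign}
\hat\theta_{n,k}>u\ \Rightarrow\ F_{n,k}(u)\ge0\ ,\qquad\hat\theta_{n,k}<u\ \Rightarrow\ F_{n,k}(u)<0\ .
\end{align}
The function $u\mapsto\E_x[\psi_k(X,u)]$ is non-increasing, vanishes at $x$, and has a negative derivative there. Hence, it has the sign of $x-u$. By~\eqref{eq:sign} and Chernoff's bound, for every $r>0$,
\begin{align}\label{eq:consistent}
\P_x\big(|\hat\theta_{n,k}-x|>r\big)\ \text{decays exponentially in $n$}\ .
\end{align}
Now, write $\phi=\phi_\theta$ and $f(v)\triangleq\log\E_x[e^{v\cdot\phi}]$.

\paragraph{Part 1.} The Donsker-Varadhan inequality gives $\KL(\Q\|\P_x)\ge\E_\Q[v\cdot\phi]-f(v)=-f(v)$ for all $v$.

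\paragraph{Part 2.} Let $f_M(v)\triangleq\log\E_x[e^{v\cdot\phi}\one_{\{H\le M\}}]$. For a unit vector $v$, the variable $v\cdot\phi$ has mean zero under $\P_\theta$ and is not almost surely zero. So it is positive with positive probability, also under $\P_x$. By compactness of the sphere, for all large $M$ there is $c_M>0$ with
\begin{align}\label{eq:coercive}
\E_x\big[\max\{v\cdot\phi,0\}\one_{\{H\le M\}}\big]\ge c_M\|v\|\ ,\qquad\text{and hence}\qquad f_M(v)\ge\log(c_M\|v\|)\ .
\end{align}
Thus, the smooth function $f_M$ has a minimizer $v_M$. Define $d\Q_M\triangleq e^{v_M\cdot\phi-f_M(v_M)}\one_{\{H\le M\}}d\P_x$. The first-order condition gives $\E_{\Q_M}[\phi]=0$, and so $\KL(\Q_M\|\P_x)=-\min f_M$. The matrix $\E_{\Q_M}[\phi\phi^\top]$ is invertible by~\eqref{eq:coercive}. For large $M$, we have $\E_{\Q_M}[\psi'_k(X,\theta)]<0$, because $\psi_k'(\cdot,\theta)$ is non-positive and is not almost surely zero.

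Finally, $f_M\uparrow f$ pointwise. Let $c\triangleq\lim_M\min f_M\le\inf f$. The sets $\{f_M\le c\}$ are non-empty, compact, and nested, so they share a point $v^\star$. Then $f(v^\star)\le c$. Hence, $c=f(v^\star)=-I(\theta,x)$, and $\Q=\Q_M$ works for large $M$.

\paragraph{Part 3.} Let $\beta\in(0,1)$, $|y-x|\le r$, and $|u_k-\theta|\le r$ for all $k$, where $[\theta-r,\theta+r]\subset\Theta$. By Assumption~4, \eqref{eq:LR}, and H\"older's inequality,
\begin{align}\label{eq:holder}
\E_y\Big[e^{\beta\sum_kv_k^\star\psi_k(X,u_k)}\Big]
\le\E_x\Big[e^{\beta v^\star\cdot\phi+r(1+\|v^\star\|_1)H}\Big]
\le e^{-\beta I(\theta,x)}\Big(\E_x\Big[e^{\frac{r(1+\|v^\star\|_1)}{1-\beta}H}\Big]\Big)^{1-\beta}
\le e^{-(I(\theta,x)-\epsilon)}\ .
\end{align}
The last step holds if we first take $\beta$ close to $1$ and then $r$ small. Set $u_k=\theta-r\,{\rm sign}(v_k^\star)$. If all the estimates are in $(\theta-r,\theta+r)$, then $\sum_kv_k^\star F_{n,k}(u_k)\ge0$ by~\eqref{eq:sign}. Chernoff's bound and~\eqref{eq:holder} give the claim.

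\paragraph{Part 4.} Taking all $u_k$ equal in~\eqref{eq:holder} shows that $I$ is lower semicontinuous. For fixed $M$, the function $f_M$ is jointly continuous in $(v,\theta,x)$, and~\eqref{eq:coercive} holds with $c_M/2$ in a neighborhood of $(\theta,x)$. Hence, $-\min f_M$ is continuous at $(\theta,x)$. It bounds $I$ from above, and it tends to $I(\theta,x)$ at that point as $M\to\infty$. So $I$ is also upper semicontinuous.

Taking $v=0$ gives $I\ge0$, and taking $\Q=\P_\theta$ in Part 1 gives $I\le d$. If $x\ne\theta$, then $f$ is finite near $0$ and $\nabla f(0)=\E_x[\phi]\ne0$, so $I(\theta,x)>0$. Next, let $d\Q^\star\triangleq e^{v^\star\cdot\phi-f(v^\star)}d\P_x$. Then $\KL(\P_\theta\|\Q^\star)=d(\theta,x)-I(\theta,x)$, so equality forces $\P_\theta=\Q^\star$. Conversely, if the log-likelihood ratio is $v\cdot\phi+c'$, then $d(\theta,x)=c'=-f(v)\le I(\theta,x)$.\qed

\section{Proof of Lemma~\ref{lem:imitate}}\label{app:imitate}

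We need an expansion of the estimates that does not require independent samples.

\begin{lemma}\label{lem:expand}
Fix $k\in[m]$, $\theta\in\Theta^\circ$, $J>0$, and $\bar h\ge0$. There is $C$ such that for every sample $z_1,\dots,z_n$,
\begin{align*}
\Big|\hat\theta_{n,k}-\theta-\frac{F_{n,k}(\theta)}J\Big|\le C\rho^2\ ,\quad\text{where}\quad
\rho\triangleq\max\Big\{|F_{n,k}(\theta)|,\ |F_{n,k}'(\theta)+J|,\ \Big|\frac1n\sum_{s\le n}H(z_s)-\bar h\Big|\Big\}\ .
\end{align*}
\end{lemma}
\begin{proof}
Write $F=F_{n,k}$ and $C_1\triangleq2/J+2(\bar h+1)/J^2$. Choose $\rho_0\in(0,1]$ with $2C_1\rho_0\le1$ and $\theta\pm2\rho_0/J\in\Theta$. If $\rho>\rho_0$, the left-hand side is at most $|\Theta|+\rho/J\le C\rho^2$. If $\rho=0$, then $F(\theta)=0>F'(\theta)$, so $\hat\theta_{n,k}=\theta$. Otherwise, $|F''|\le\bar h+1$, and Taylor's theorem gives
\begin{align*}
|F(u)-F(\theta)+J(u-\theta)|\le C_1\rho^2\qquad\text{for}\quad|u-\theta|\le2\rho/J\ .
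\end{align*}
The points $u_\pm\triangleq\theta+(F(\theta)\pm2C_1\rho^2)/J$ lie in this range. Thus, $F(u_-)>0>F(u_+)$, and $\hat\theta_{n,k}\in[u_-,u_+]$.
\end{proof}

\paragraph{Construction.} Write $\phi=\phi_\theta$. Take $\Q$ and $M$ from Lemma~\ref{lem:I}(2) with $\epsilon/2$, and let $\Sigma\triangleq\E_\Q[\phi\phi^\top]$. For $u\in[-\zeta,\zeta]^m$, define
\begin{align*}
d\Q^u\triangleq(1+u^\top\Sigma^{-1}\phi)\,d\Q\ .
\end{align*}
Both $\phi$ and $\log(d\Q/d\P_x)$ are bounded on $\{H\le M\}$. Hence, for small $\zeta>0$, every $\Q^u$ is a probability measure with $\KL(\Q^u\|\P_x)\le I(\theta,x)+\epsilon$. Furthermore, $\E_{\Q^u}[\phi]=u$. Let $J$ and $\tilde J$ be the diagonal matrices with the positive entries $-\E_\theta[\psi_k'(X,\theta)]$ and $-\E_\Q[\psi_k'(X,\theta)]$, respectively. Starting from $\Delta_0=0$, draw $X_n\sim\P_\theta$ and $Y_n\sim\Q_n\triangleq\Q^{u_n}$ independently given the past, where
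\begin{align*}
u_n\triangleq-\zeta\,{\rm sign}(\Delta_{n-1})\ ,\qquad
\Delta_n\triangleq\sum_{s\le n}\big(\phi(Y_s)-\tilde JJ^{-1}\phi(X_s)\big)\ ,
\end{align*}
and the sign acts coordinate-wise. The increment $\Delta_n-\Delta_{n-1}$ has conditional mean $u_n$.

\paragraph{The discrepancy stays bounded.} We use a drift argument of the type in~\cite{Hajek}. Fix a coordinate $k$, and let $\xi_n\triangleq\Delta_{n,k}-\Delta_{n-1,k}$. Since $|\xi_n|\le C(1+H(X_n))$, there are $c_0,B>0$ with $\E[(1+\xi_n^2)e^{c_0|\xi_n|}\mid\text{past}]\le B$. Let $c\triangleq\min\{c_0,\zeta/B,1/\zeta\}$. If $\Delta_{n-1,k}>0$, the inequality $e^y\le1+y+y^2e^{|y|}/2$ gives $\E[e^{c\xi_n}\mid\text{past}]\le1-c\zeta/2$. If $\Delta_{n-1,k}\le0$, then $\E[e^{c\Delta_{n,k}}\mid\text{past}]\le B$. Therefore,
\begin{align*}
\E[e^{c\Delta_{n,k}}]\le(1-c\zeta/2)\,\E[e^{c\Delta_{n-1,k}}]+B\ .
\end{align*}
The same holds for $-\Delta_{n,k}$. Hence, $\sup_n\E\|\Delta_n\|^4<\infty$.

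\paragraph{The remainders are small.} By Burkholder's inequality, a sum of $n$ martingale differences with bounded fourth moments has fourth moment $O(n^2)$. Since $\Delta_n-\sum_{s\le n}u_s$ is such a sum, we obtain $\E\|\sum_{s\le n}u_s\|^4=O(n^2)$. For any function $g$ that is bounded on $\{H\le M\}$,
\begin{align*}
\sum_{s\le n}\big(g(Y_s)-\E_\Q[g]\big)=\sum_{s\le n}\big(g(Y_s)-\E_{\Q_s}[g]\big)+\Big(\sum_{s\le n}u_s\Big)^{\!\top}\Sigma^{-1}\E_\Q[g\phi]\ ,
\end{align*}
and so this sum has fourth moment $O(n^2)$ as well. Apply Lemma~\ref{lem:expand} to the $Y$-sample with constants $(\tilde J_{kk},\E_\Q[H])$. Taking $g=\psi_k(\cdot,\theta)$, $\psi_k'(\cdot,\theta)$, and $H$ shows that $\E[\rho^4]=O(n^{-2})$. The same holds for the i.i.d.\ $X$-sample with constants $(J_{kk},\E_\theta[H])$. Subtracting the two expansions gives
\begin{align*}
\hat\theta_n(Y_1,\dots,Y_n)-\hat\theta_n(X_1,\dots,X_n)=\tilde J^{-1}\Delta_n/n+r_n\ ,\qquad\E\|r_n\|^2=O(n^{-2})\ ,
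\end{align*}
which proves~\eqref{eq:imitate}.\qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

We apply the change-of-measure argument of~\cite{KCG,GK} on an enlarged space. By data processing, any two laws $\P,\P'$ and any event $\mathcal E$ satisfy
\begin{align}\label{eq:dp}
\KL(\P\|\P')\ge\P(\mathcal E)\log\frac1{\P'(\mathcal E)}-\log2\ .
\end{align}
Let $\ell\triangleq\log(1/\delta)$. We may assume that the limit inferior in~\eqref{eq:lower} is a finite number $c$. Pass to a sequence $\delta\to0$ along which $\E_{\bmu}[T_\tau(i)]/\ell\to c_i$, with $\sum_ic_i=c$. Fix $\epsilon>0$, $B>0$, and an instance $\bla$ whose best arm is not $a^\star$. Let $N\triangleq\lceil B\ell\rceil$.

We run the algorithm up to round $\min\{\tau,N\}$ in two systems. In both, the $n$-th pull of arm $i$ generates a triple $(X_{i,n},Y_{i,n},R_{i,n})$, of which the algorithm sees only $R_{i,n}$. Denote the estimates formed from the two samples of arm $i$ by $\hat\theta^X_{i,n}$ and $\hat\theta^Y_{i,n}$.
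\begin{itemize}
\item Under $\P$, the pair $(X_{i,n},Y_{i,n})$ follows Lemma~\ref{lem:imitate} for $(\mu_i,\lambda_i,\epsilon)$, and $R_{i,n}=\hat\theta^X_{i,n}+\eta_nZ_{i,n}$.
\item Under $\P'$, the pair is drawn afresh from $\P_{\mu_i}\otimes\P_{\lambda_i}$, and $R_{i,n}=\hat\theta^Y_{i,n}+\eta_nZ_{i,n}$.
\end{itemize}
The algorithm faces the instance $\bmu$ under $\P$ and the instance $\bla$ under $\P'$. Given the past, its actions have the same law in both systems. The conditional KL divergence of a triple is
\begin{align*}
\KL(\Q_{i,n}\|\P_{\lambda_i})+\frac1{2\eta_n^2}\,\E\Big[\big\|\hat\theta^X_{i,n}-\hat\theta^Y_{i,n}\big\|^2\ \Big|\ \text{past}\Big]\ .
\end{align*}
We add these terms by the chain rule. Under $\P$, the sequence of pairs of each arm can be generated in advance. The second terms are non-negative, so we may sum them over all $n\le N$, whether or not the pull takes place. By Lemma~\ref{lem:imitate},
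\begin{align*}
\KL(\P\|\P')\le\sum_{i\in[K]}\E_{\bmu}[T_\tau(i)]\,\big(I(\mu_i,\lambda_i)+\epsilon\big)+\sum_{n\le N}\frac{C}{(n\eta_n)^2}\ ,
\end{align*}
where $C$ does not depend on $\delta$. Since $n\eta_n\to\infty$, the last sum is $o(\ell)$.

Let $\mathcal E\triangleq\{\tau\le N,\ \hat A_\tau=a^\star\}$. Then $\P'(\mathcal E)\le\delta$, and $\P(\mathcal E)\ge1-\delta-\E_{\bmu}[\tau]/N$ by Markov's inequality. Dividing~\eqref{eq:dp} by $\ell$ and taking the limit gives $\sum_ic_i(I(\mu_i,\lambda_i)+\epsilon)\ge1-c/B$. Letting $\epsilon\to0$ and $B\to\infty$, we obtain
\begin{align*}
\sum_{i\in[K]}c_i\,I(\mu_i,\lambda_i)\ge1\ .
\end{align*}
The instances $\bla$ considered are dense in $\alt(a^\star)$, and $I$ is continuous, so this holds on all of $\alt(a^\star)$. In particular, $c>0$, and taking $w_i=c_i/c$ in~\eqref{eq:Gamma} gives $c\,\Gamma_I(\bmu)\ge1$.\qed

\section{Proof of Theorems~\ref{th:upper} and~\ref{th:sharp}}\label{app:upper}

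We first show that any evidence gives the corresponding sample complexity, and then we construct the evidences. In both theorems, $\sqrt n\,\eta_n\to0$. Hence, for each $r>0$, the probability $\P(\eta_n\|Z_{i,n}\|>r)$ decays faster than any exponential. By~\eqref{eq:consistent}, the reports concentrate exponentially around the true mean.

\begin{lemma}\label{lem:generic}
Given an evidence with rate $D\in\{I,d\}$, the algorithm~\eqref{eq:stop},~\eqref{eq:track} is $\delta$-PAC and satisfies $\limsup_{\delta\to0}\E_{\bmu}[\tau]/\log(1/\delta)\le1/\Gamma_D(\bmu)$.
\end{lemma}
\begin{proof}
If an arm $i\ne a^\star$ is selected, then $L_{i,n}(\mu_i)+L_{a^\star,n'}(\mu_{a^\star})>b_\delta+6\log s$ for some $n,n'\ge1$, where $s=n+n'$. For fixed $n$ and $n'$, the two terms are independent, and by (E1) each is stochastically dominated by a standard exponential variable. So this event has probability at most
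\begin{align*}
(1+b_\delta+6\log s)\,e^{-b_\delta}s^{-6}\le\frac\delta K\,(1+6\log s)\,s^{-6}\le\frac\delta K\,s^{-3}\ .
\end{align*}
Since $\sum_{s\ge2}(s-1)s^{-3}<1$, the probability of a wrong decision is less than $\delta$.

Next, we bound $\tau$. Consider the deficits $\sum_{s\le t}p_s(i)-T_t(i)$. An arm is pulled only when its term in~\eqref{eq:track} is positive, so no deficit falls below $-1$. The deficits sum to zero, so none exceeds $K$. In particular, $T_t(i)\ge\sqrt t/K-K$.

Fix $\epsilon\in(0,\Gamma_D(\bmu)/3)$. By continuity, there is $r>0$ such that every $\bmu'$ with $\|\bmu'-\bmu\|_\infty\le r$ is an instance with best arm $a^\star$, and $|\Gamma_D(\bmu',\bw)-\Gamma_D(\bmu,\bw)|\le\epsilon/2$ for all $\bw$. Let $N\ge1$ be the least integer such that, for all arms $i$ and all $n\ge N$, the first coordinate of $R_{i,n}$ is within $r$ of $\mu_i$ and $L_{i,n}\ge n(D(\mu_i,\cdot)-\epsilon)$. By (E2), $N$ has an exponential tail. Hence, $t_0\triangleq K^2(N+K)^2$ has a finite mean, and it does not depend on $\delta$.

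For $t\ge t_0$, all counts are at least $N$. So $\Gamma_D(\bmu,\bw_t)\ge\Gamma_D(\bmu)-\epsilon$ for $t>t_0$. Extended to $[0,\infty)^K$ by~\eqref{eq:Gamma}, the function $\Gamma_D(\bmu,\cdot)$ is homogeneous, superadditive, monotone, and Lipschitz. Thus, for $t\ge t_0$,
\begin{align*}
\Lambda_t(a^\star)\ge\Gamma_D(\bmu,\bT_t)-\epsilon t\ge\sum_{s\le t}\Gamma_D(\bmu,p_s)-C-\epsilon t\ge(\Gamma_D(\bmu)-2\epsilon)\,t-C'(t_0+\sqrt t)\ .
\end{align*}
The first inequality uses $D(\mu_k,\mu_k)=0$ for the arms outside the compared pair. It follows that $\tau\le(b_\delta+C''t_0)/(\Gamma_D(\bmu)-3\epsilon)$, with $C''$ deterministic and independent of $\delta$. In particular, $\tau<\infty$ almost surely. Take expectations, and let $\delta\to0$ and then $\epsilon\to0$.
\end{proof}

\begin{lemma}\label{lem:cover}
For $j,n\ge1$, let $\mathcal A_n^j$ be an event determined by the first $n$ reports of an arm. Suppose that for all $\theta\in\Theta^\circ$, $x\in\Theta$, and $\epsilon>0$ there are $j$ and $r>0$ such that $1-\P_\theta(\mathcal A_n^j)$ decays exponentially and, for all large $n$,
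\begin{align*}
\sup_{y\in\Theta:\,|y-x|\le r}\P_y(\mathcal A_n^j)\le e^{-n(D(\theta,x)-\epsilon)}\ .
\end{align*}
Then there is an evidence with rate $D$ for which $L_n$ depends only on the indicators of the events $\mathcal A_n^j$.
\end{lemma}
\begin{proof}
We may assume that $\mathcal A^1_n$ is the sure event. Define
\begin{align*}
L_n(x)\triangleq\log\sum_{j\le n}2^{-j}\,\frac{\one_{\mathcal A_n^j}}{\P_x(\mathcal A_n^j)}\ ,
\end{align*}
omitting null events, which are the same for all $x$. This function is continuous in $x$, and $\E_x[e^{L_n(x)}]\le1$ gives (E1). For (E2), fix $\theta$ and $\epsilon$. Shrink the neighborhood of each $x$ so that $D(\theta,\cdot)\le D(\theta,x)+\epsilon$ on it, and take a finite subcover of $\Theta$. With probability exponentially close to $1$, all of the finitely many associated events occur. For large $n$, we then have $L_n(y)\ge n(D(\theta,y)-2\epsilon)-C$ for all $y\in\Theta$.
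\end{proof}

\paragraph{Proof of Theorem~\ref{th:upper}.} Use the events $\{R_n\in(p,q)^m\}$ with rational $p<q$. Given $\theta$, $x$, and $\epsilon$, take $r$ from Lemma~\ref{lem:I}(3) with $\epsilon/2$, and choose $\theta-r/2<p<\theta<q<\theta+r/2$. Under $\P_\theta$, the event fails with exponentially small probability. For $|y-x|\le r$, its probability under $\P_y$ is at most $e^{-n(I(\theta,x)-\epsilon/2)}+\P(\eta_n\|Z_n\|>r/2)$. Lemmas~\ref{lem:generic} and~\ref{lem:cover} now give the general statement.

It remains to verify~\eqref{eq:explicit}. Property (E2) follows from~\eqref{eq:consistent} and the continuity of $I$. For (E1), let $\theta\in\Theta^\circ$ with $\theta>x$. Then $\E_x[\phi_\theta]<0$, so the supremum in~\eqref{eq:I} may be restricted to $v\ge0$. Hence,
\begin{align*}
\P_x(\hat\theta_n\ge\theta)\le\P_x(F_{n,1}(\theta)\ge0)\le e^{-nI(\theta,x)}\ .
\end{align*}
Let $\mathcal S\triangleq\{\theta\in\Theta^\circ:\theta>x,\ nI(\theta,x)\ge u+\log2\}$. The event $\{\hat\theta_n\in\mathcal S\}$ is contained in an increasing union of events $\{\hat\theta_n\ge\theta_l\}$ with $\theta_l\in\mathcal S$. So it has probability at most $e^{-u}/2$. The side $\theta<x$ is symmetric.\qed

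\paragraph{Proof of Theorem~\ref{th:sharp}.} We verify the hypothesis of Lemma~\ref{lem:cover} for $D=d$. Let $\mathcal G$ be the countable set of compactly supported, continuous, piecewise linear functions with finitely many rational vertices. Then
\begin{align}\label{eq:DV}
d(\theta,x)=\sup_{g\in\mathcal G}\big\{\E_\theta[g]-\log\E_x[e^g]\big\}\ .
\end{align}
To see this, truncate the log-likelihood ratio at a large integer level, and approximate it in $L^1(\P_\theta+\P_x)$ by members of $\mathcal G$ with the same bound.

Let $R_s$ and $Z_s$ now denote the sample mean coordinates of the report and the noise, and let $e_s\triangleq s\eta_s|Z_s|$. These variables are independent and $s\eta_s\to0$, so for every $C>0$,
\begin{align}\label{eq:noise}
\E\big[e^{C\sum_{s\le n}e_s}\big]=e^{o(n)}\ .
\end{align}
Fix $g\in\mathcal G$ and a rational $\rho>0$. Call $s\ge2$ \emph{good} if $R_{s-1}$ and $R_s$ both lie in $[\theta_-+\rho,\theta_+-\rho]$. Set $g_s\triangleq g(sR_s-(s-1)R_{s-1})$ for good $s$, and $g_s\triangleq-\|g\|_\infty$ otherwise. For good $s$,
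\begin{align}\label{eq:recon}
|g_s-g(X_s)|\le C_g\,(e_{s-1}+e_s)\ ,\qquad C_g\triangleq{\rm Lip}(g)+2\|g\|_\infty/\rho\ .
\end{align}
This is trivial if $e_{s-1}+e_s\ge\rho$. Otherwise, both projected means lie in $\Theta^\circ$ and so equal the unprojected ones. The argument of $g$ is then within $e_{s-1}+e_s$ of $X_s$.

We use the countably many event sequences $\mathcal A_n=\{\sum_{s\le n}g_s\ge nq\}$, indexed by $g$, $\rho$, and a rational $q$. By~\eqref{eq:noise},~\eqref{eq:recon}, and Chernoff's bound, uniformly in $y$,
\begin{align*}
\P_y(\mathcal A_n)\le\exp\big(-n(q-\log\E_y[e^g])+o(n)\big)\ .
\end{align*}
Given $\theta$, $x$, and $\epsilon$, take $g$ within $\epsilon/4$ of the supremum in~\eqref{eq:DV}, and take $q\in(\E_\theta[g]-\epsilon/4,\E_\theta[g])$. Since $\E_y[e^g]$ is continuous in $y$, the required bound holds near $x$. Next, take $\rho$ with $\theta_-+\rho<\theta<\theta_+-\rho$, and fix $\gamma>0$. Under $\P_\theta$, outside an event of exponentially small probability, all $s\in[\gamma n,n]$ are good, $\sum_{s\le n}e_s\le\gamma n$, and $\sum_{s\le n}g(X_s)\ge n(\E_\theta[g]-\gamma)$. In that case,
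\begin{align*}
\sum_{s\le n}g_s\ge n\big(\E_\theta[g]-\gamma(1+2C_g+2\|g\|_\infty)\big)\ ,
\end{align*}
which is at least $nq$ for small $\gamma$. Lemmas~\ref{lem:generic} and~\ref{lem:cover} complete the proof.\qed

\section{Proof of Theorem~\ref{th:exact}}\label{app:exact}

\paragraph{Part 1.} Take $\Q_i$ from Lemma~\ref{lem:I}(2) for $(\mu_i,\lambda_i,\epsilon)$. Let $\Q$ be the law under which arm $i$ has i.i.d.\ rewards from $\Q_i$. By the strong law of large numbers and Lemma~\ref{lem:expand}, all the estimates of arm $i$ converge to $\mu_i$ almost surely under $\Q$. Thus, $S_t/t\to G(\bw)$, and $a_t=a^\star$ for large $t$. Since each $S_t<\infty$, we also have $\tau\to\infty$ as $\delta\to0$. Let $N\triangleq\lceil(1+\epsilon)b(\delta)/G(\bw)\rceil$ and $\mathcal E\triangleq\{\tau\le N,\ \hat A_\tau=a^\star\}$. Then $\Q(\mathcal E)\to1$. Applying~\eqref{eq:dp} to the first $N$ rewards gives
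\begin{align*}
\Q(\mathcal E)\log\frac1{\P_{\bla}(\mathcal E)}\le\sum_{i\in[K]}T_N(i)\big(I(\mu_i,\lambda_i)+\epsilon\big)+\log2\ .
\end{align*}
Divide by $b(\delta)$, and let $\delta\to0$ and then $\epsilon\to0$.

\paragraph{Part 2.} Let $c\triangleq\limsup_{\delta\to0}\log(1/\delta)/b(\delta)$. By Part 1, $c\,G(\bw)\le\sum_iw_iI(\mu_i,\lambda_i)$ for all $\bw$ and $\bla$ allowed there. By density and continuity, $c\max G\le\Gamma_I(\bmu)$. Under $\P_{\bmu}$, the estimates converge almost surely by~\eqref{eq:consistent}, so $\limsup_tS_t/t\le\max G$. Hence, $\liminf_{\delta\to0}\tau/b(\delta)\ge1/\max G$, and so $\liminf_{\delta\to0}\tau/\log(1/\delta)\ge1/\Gamma_I(\bmu)$ almost surely. Fatou's lemma gives~\eqref{eq:lower}.\qed

\section{Proof of Theorem~\ref{th:rigid}}\label{app:rigid}

Write $\ell_x\triangleq\log\pi(\cdot\mid x)$ and $\mathcal V_\theta\triangleq{\rm span}\{1,\phi_\theta\}$, identifying functions that agree almost everywhere. The stated condition says that $\mathcal V_\theta$ is the same for all $\theta\in\Theta^\circ$ and contains $\ell_x-\ell_y$ for all $x,y\in\Theta^\circ$. If it holds, then $I=d$ by Lemma~\ref{lem:I}(4), using continuity at the endpoints of $\Theta$.

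Conversely, assume that $\Gamma_I=\Gamma$, and fix $\theta_1<\theta$ in $\Theta^\circ$. For $x<\theta$ close to $\theta$, we have $d(x,x)<d(\theta,x)<d(\theta_1,x)$. So some $\theta'\in(\theta_1,x)$ has $d(\theta',x)=d(\theta,x)\triangleq c$. Let $\bmu=(\theta,\theta')$. By Assumption 1, $d$ is convex in its second argument, and so it is monotone on each side of its zero. The minimax theorem gives
\begin{align*}
\Gamma(\bmu)=\min_{y\le y'}\max\{d(\theta,y),\,d(\theta',y')\}=c\ .
\end{align*}
Let $\bw$ maximize $\Gamma_I(\bmu,\cdot)$. Both of its entries are positive, because $\Gamma_I(\bmu,\cdot)$ vanishes at the vertices of the simplex. Now,
\begin{align*}
c=\Gamma_I(\bmu)\le w_1I(\theta,x)+w_2I(\theta',x)\le c\ ,
\end{align*}
which forces $I(\theta,x)=d(\theta,x)$. The same argument applies to $x>\theta$. By Lemma~\ref{lem:I}(4), $\ell_x-\ell_\theta\in\mathcal V_\theta$ for all $x$ in a neighborhood of $\theta$. For distinct $x,y$ in this neighborhood, $\ell_x-\ell_y$ is not constant, so $\mathcal V_\theta={\rm span}\{1,\ell_x-\ell_y\}$. Hence, $\theta\mapsto\mathcal V_\theta$ is locally constant, and so it is constant on $\Theta^\circ$. Chaining finitely many neighborhoods shows that it contains every $\ell_x-\ell_y$.

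Finally, in an exponential family, the score is a limit of the functions $(\ell_x-\ell_\theta)/(x-\theta)$. It is therefore affine in the sufficient statistic, which gives the statement about the MLE.\qed

\section{Proof of Theorem~\ref{th:gap}}\label{app:gap}

\paragraph{Regularity.} The function $V$ in~\eqref{eq:wall} is even and three times continuously differentiable, and $V''\ge1$. Its first three derivatives are $O(1+|z|^3)$, while $V$ grows like $z^4$. So $\P_\theta$ has mean $\theta$ and support $\R$, its log-likelihood is strongly concave, and $d_0$ is continuous. The Fisher information and all moments of the rewards and log-likelihood ratios are finite. Together with the compactness of $\Theta$, these facts give Assumptions 1--8 of~\cite{MT}. Our assumptions hold for the list of the MLE and the sample mean, with $H(z)=O(1+|z|^3)$. The density of $\P_0$ is at least the standard Gaussian density on $[-a,a]$. Hence, the total variation distance is at most $\P(|Z|>a)$, which is below $1/C$ for large $a$.

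\paragraph{Part 1.} For $k\in[m+2]$, define
\begin{align*}
h_k\triangleq4^{k-m-2}\le1\ ,\qquad B_k\triangleq(a-2h_k,\ a-h_k/2]\ .
\end{align*}
These intervals are disjoint. Fix any list of at most $m$ estimators. The $m+2$ vectors $\E_0[(1,\phi_0)\one_{B_k}]$ lie in a space of dimension at most $m+1$. So they satisfy a non-trivial linear relation with coefficients $c_j$, which we normalize so that $\max_j|c_j|=c_k=1$ for some $k$. Define
\begin{align*}
d\Q\triangleq q\,d\P_0\ ,\qquad q\triangleq1-\sum_{j}c_j\one_{B_j}\ .
\end{align*}
Then $0\le q\le2$, $q=0$ on $B_k$, and $\Q$ is a probability measure with $\E_\Q[\phi_0]=0$. In words, $\Q$ removes the rewards in $B_k$ without affecting any of the estimators.

Let $h=h_k$ and $\bmu=(0,-2h)$. Taking $\bla=(-2h,-2h)$ in~\eqref{eq:Gamma} and using Lemma~\ref{lem:I}(1), we obtain
\begin{align}
\Gamma_I(\bmu)\le\KL(\Q\|\P_{-2h})&\le\log2+\E_\Q[V(X+2h)-V(X)]\nonumber\\
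&\le3+4\,\E_0|X|+2\kappa\,\E_0\big[U(X+2h)\one_{\{X>a-h/2\}}\big]\ .\label{eq:gapI}
\end{align}
In the last step, $q$ vanishes on $B_k$, and $U(z+2h)\le U(z)$ for $z\le a-2h$ because $U$ is non-increasing on $(-\infty,a]$. On the other hand, by~\eqref{eq:loc},
\begin{align}\label{eq:gapd}
\Gamma(\bmu)=d_0(h)=h^2/2+\kappa\,\E_0[U(X+h)-U(X)]\ .
\end{align}
Both right-hand sides depend on the estimators only through $k$. Fix $a$, and let $\kappa\to\infty$. The density of $\P_0$ converges to $\varphi\one_{[-a,a]}$, where $\varphi(z)\triangleq c_ae^{-z^2/2}$ and $c_a$ normalizes the limit. It is also dominated by $\varphi$. After division by $\kappa$, the right-hand sides of~\eqref{eq:gapI} and~\eqref{eq:gapd} therefore converge to
\begin{align*}
2\int_{a-h/2}^a(z+2h-a)^4\varphi(z)\,dz&\le h\,(2h)^4\,\varphi(a-h/2)\ ,\\
\text{and}\qquad\int_{a-h}^a(z+h-a)^4\varphi(z)\,dz&\ge(h/8)(h/4)^4\,\varphi(a-5h/8)\ ,
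\end{align*}
respectively. For the second bound, we restricted the integral to $[a-3h/4,a-5h/8]$. The ratio of the second limit to the first is at least
\begin{align*}
8^{-5}\exp\Big(\frac h8\Big(a-\frac{9h}{16}\Big)\Big)\ge8^{-5}\exp\Big(\frac{h_1(a-1)}8\Big)\ .
\end{align*}
Choose $a$ so large that this exceeds $C$. There are finitely many values of $k$, so for all large $\kappa$, the ratio of~\eqref{eq:gapd} to~\eqref{eq:gapI} exceeds $C$ for each of them. This proves Part 1 for all lists simultaneously.

\paragraph{Part 2.} Let $\Q$ be $\P_0$ conditioned on $[-1,1]$. It is symmetric, so $\E_\Q[\phi_0]=0$ for the MLE and the sample mean. Since $a\ge3$, Lemma~\ref{lem:I}(1) gives
\begin{align*}
I_0(2)\le\KL(\Q\|\P_{-2})=-\log\P_0([-1,1])+2<3\ .
\end{align*}
For $\varepsilon\le1/2$, convexity gives $d_0(\varepsilon)\le d_0(1)/2$. Hence, with $h=s=1$, the right-hand side of~\eqref{eq:MTexp} is less than $6/d_0(1)$. By the limit of~\eqref{eq:gapd}, $d_0(1)\to\infty$ as $\kappa\to\infty$. Taking $\kappa$ so large that also $d_0(1)>6C$ completes the proof.\qed

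\end{document}
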